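\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{^{\mathsf T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Derivation of the Diffusion Parameters of Flows\\ in Fluid-Stable Multi-class Queueing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take an open, subcritical multi-class queueing network with Bernoulli routing, i.i.d.\ inter-arrival and service times having moments of order $3+\varepsilon$, and a work-conserving Markovian policy whose fluid model is stable. A theorem of Moka, Nazarathy and Scheinhardt states that the flows in the network have a Brownian limit, that its covariances equal the asymptotic covariance rates of the flows, and that these rates are given by explicit formulas. We give a short proof under the same hypotheses, and restore a term missing from one of the formulas. The proof consists of a bound on the maximal queue length, an exact covariance identity for the routing noise, and a matrix multiplication. It uses no ergodic theory of networks and no auxiliary network.
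\end{abstract}

\section{Introduction}

The traffic inside a queueing network is rarely tractable in exact form. Decomposition methods, from the Queueing Network Analyzer \cite{Whitt83} to recent schemes such as \cite{WhittYou}, therefore describe it through means and variances. Let $A_k(t)$ count all arrivals to class $k$ up to time $t$, and let $D_{i,j}(t)$ count the moves from class $i$ to class $j$, called the {\em flow} $i\to j$. Their long-run variability is measured by
\begin{equation}
\label{eq:sigma}
\sigma_{i,j}:=\lim_{t\to\infty}\frac{\Cov\big(A_i(t),A_j(t)\big)}{t},
\qquad
\sigma_{i_1\to j_1,i_2\to j_2}:=\lim_{t\to\infty}\frac{\Cov\big(D_{i_1,j_1}(t),D_{i_2,j_2}(t)\big)}{t},
\end{equation}
with $\sigma^2_{i\to j}:=\sigma_{i\to j,i\to j}$.

Expressions for these quantities arise in the innovations method of Kim, Muralidharan and O'Cinneide \cite{KMO} and Kim \cite{Kim}, as part of an approximation scheme. Moka, Nazarathy and Scheinhardt \cite[Theorem~1]{MNS} turned them into a limit theorem for networks with a stable fluid model. Theirs is the only proof that we know. It first derives a diffusion limit from the scaled network equations. It then constructs a second network, with zero service times, and computes its covariances from the joint moments of the route of a job. Finally it matches the two answers by proving uniform integrability of the squared, diffusion-scaled flows. Along the way it invokes Chen's fluid approximation theorem \cite{Chen}, the theorem of Dai and Meyn on convergence of queue length moments \cite{DaiMeyn}, which rests on Harris recurrence, and uniform integrability theorems for stopped random walks \cite{Gut}.

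Our contribution is a shorter proof of the whole theorem. We keep the starting point of \cite{Kim,MNS}: the centered flows are a linear function of the centered exogenous arrivals, the routing noise and the queue lengths. Three observations then suffice. First, the largest queue on $[0,t]$ is $O(t^{1/3})$ in $L^3$. We derive this directly from fluid stability, and it removes the queues from the fluid limit, the diffusion limit and the covariances alike. Second, the routing noise is a martingale, so its covariance is known exactly at every time. Third, the explicit formulas are just the entries of the limiting covariance matrix, multiplied out. The second network, its moment calculations, the uniform integrability of the flows and the two imported network theorems are no longer needed.

Section~\ref{sec:model} states the model and the theorem. Section~\ref{sec:queue} bounds the queues, Section~\ref{sec:diff} gives the diffusion limit, and Section~\ref{sec:var} treats the covariance rates. Section~\ref{sec:example} contains a numerical check, and Section~\ref{sec:conc} concludes.

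\section{Model and Main Result}
\label{sec:model}

The model is that of \cite{MNS}. There are $K$ classes and $J$ servers, and server $j$ attends to the classes in $\mathcal C_j$, where $\mathcal C_1,\dots,\mathcal C_J$ partition $\{1,\dots,K\}$. Class $k$ has service times $\eta_k(\ell)$, $\ell\ge0$. Classes $k\le L$, where $1\le L\le K$, also have exogenous inter-arrival times $\xi_k(\ell)$, $\ell\ge0$. Put
\[
E_k(t):=\max\Big\{n\ge0:\sum_{\ell<n}\xi_k(\ell)\le t\Big\},\qquad
S_k(t):=\max\Big\{n\ge0:\sum_{\ell<n}\eta_k(\ell)\le t\Big\},
\]
with $E_k\equiv0$ for $k>L$. Of the first $\ell$ jobs completed in class $i$, the number sent to class $j$ is $\Phi_{i,j}(\ell)$. The policy devotes time $T_k(t)$ to class $k$ during $[0,t]$, and the idle times $\mathcal I_j(t):=t-\sum_{k\in\mathcal C_j}T_k(t)$ are non-decreasing. The network starts empty. Its service completions, flows, arrivals and queue lengths are
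\begin{equation}
\label{eq:network}
N_k(t)=S_k(T_k(t)),\qquad D_{i,j}(t)=\Phi_{i,j}(N_i(t)),\qquad A=E+BD,\qquad Q=A-N .
\end{equation}
Here $D$ is the column vector of the $D_{i,j}$, $1\le i,j\le K$, in lexicographic order. The $K\times K^2$ matrix $B$ has entries $B_{k,(i,j)}=\delta_{k,j}$, with $\delta$ the Kronecker delta. We write $|\cdot|$ for the $\ell^1$ norm of a vector and $\|Y\|_p:=(\Ex|Y|^p)^{1/p}$. The letter $C$ denotes a finite constant that may change between appearances.

\subsection*{Probabilistic Assumptions}

\begin{enumerate}
\item[(A1)] Each of the sequences $\xi_1,\dots,\xi_L,\eta_1,\dots,\eta_K$ is i.i.d., and they are independent.
\item[(A2)] For some $\varepsilon>0$, their moments of order $3+\varepsilon$ are positive and finite.
\item[(A3)] The routing decisions are independent of one another and of $\xi$ and $\eta$. A decision at class $i$ selects class $j$ with probability $p_{i,j}$, and the exit with probability $1-\sum_jp_{i,j}$.
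\end{enumerate}
Let $\mu_k:=1/\Ex\eta_k(0)$, $\alpha_k:=1/\Ex\xi_k(0)$ and $v_k^2:=\alpha_k^3\Var\xi_k(0)$, with $\alpha_k=v_k^2=0$ for $k>L$. Write $\alpha$ and $v^2$ for the corresponding vectors.

\subsection*{Structural Network Assumptions}

\begin{enumerate}
\item[(A4)] The spectral radius of $P=(p_{i,j})$ is less than $1$.
\item[(A5)] With $\lambda:=(I-P\tr)^{-1}\alpha$, every server $j$ has $\sum_{k\in\mathcal C_j}\lambda_k/\mu_k<1$.
\item[(A6)] The policy is work conserving: $\int_0^\infty\sum_{k\in\mathcal C_j}Q_k(s)\,d\mathcal I_j(s)=0$ for every $j$.
\end{enumerate}

\subsection*{Scaling Limits}

A process $Y$ has fluid limit $\overline Y$ if $Y(nt)/n\to\overline Y(t)$ almost surely, uniformly on compact sets (u.o.c.). In that case $\widehat Y^n(t):=(Y(nt)-\overline Y(nt))/\sqrt n$. Weak convergence refers to the Skorohod $J_1$ topology.

\subsection*{Stability Using Fluid Models}

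Like \cite{MNS}, we work in the framework of \cite{Dai} and \cite[Chapter~4]{Bramson}. The network and its policy are described by a time-homogeneous Markov process $X$. A state $x$ records the queue lengths, the residual inter-arrival times, the residual service time at the head of each non-empty class, and any further data used by the policy. Routing decisions are not seen before they are made. Let $q(x)$ be the number of jobs in $x$, let $u(x)$ be the sum of its residual times, and put $|x|:=q(x)+u(x)$. A superscript $x$ refers to the network started from $x$. That network first uses up its residual times and then draws on the sequences $\xi$ and $\eta$. Thus all initial states share one probability space.

The {\em fluid model} is a policy-dependent system of deterministic equations that is satisfied by the fluid limits of the network, in the following sense \cite[Section~4.3]{Bramson}. Suppose that
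\begin{equation}
\label{eq:admissible}
r_n\to\infty,\qquad q(x_n)\le r_n\ \text{ for large } n,\qquad u(x_n)=o(r_n).
\end{equation}
Then, almost surely, every subsequence of $Q^{x_n}(r_n\,\cdot)/r_n$ has a further subsequence that converges u.o.c.\ to the queue component $Z$ of a solution. The fluid model is {\em stable} if there is a $t^*$ such that every solution has $Z(t)=0$ for $t\ge t^*|Z(0)|$. (In \cite{MNS} this is written with the normalization $|Z(0)|=1$.) We use stability only through its immediate consequence:
\begin{equation}
\label{eq:drain}
\text{under \eqref{eq:admissible},}\qquad Q^{x_n}(t^*r_n)/r_n\to0\quad\text{in probability.}
\end{equation}

\subsection*{Main Result}

Let $P_c$ be the $K^2\times K$ matrix with entries $(P_c)_{(i,j),k}=p_{i,j}\delta_{i,k}$, so that $BP_c=P\tr$. Define
\[
M:=P_c(I-P\tr)^{-1},\qquad G:=(I-P\tr)^{-1}\begin{bmatrix}I&B\end{bmatrix},\qquad H:=\begin{bmatrix}M&I+MB\end{bmatrix}.
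\]
Row $(i,j)$ of $M$, written as a column, is denoted by $m(i,j)$. Its $k$th entry is $m_k(i,j)=[(I-P)^{-1}]_{k,i}\,p_{i,j}$, the mean number of moves $i\to j$ of a job that starts in class $k$. Let $\Gamma_k$ be the $K\times K$ matrix with $(i,j)$ entry $p_{k,i}(\delta_{i,j}-p_{k,j})$, and form the block diagonal matrix
\[
\Sigma^{(P)}:=\diag\big(\diag(v^2),\lambda_1\Gamma_1,\dots,\lambda_K\Gamma_K\big).
\]
The entrywise product of vectors is denoted by $\bullet$.

\begin{theorem}[{\cite[Theorem~1]{MNS}}]
\label{thm:main}
Suppose that (A1)--(A6) hold and that the fluid model is stable.

(i) $\widehat A^n$ and $\widehat D^n$ converge weakly to Brownian motions with zero drift and respective covariance matrices
\[
\Sigma^{(A)}:=G\,\Sigma^{(P)}G\tr,\qquad \Sigma^{(D)}:=H\,\Sigma^{(P)}H\tr .
\]

(ii) The limits \eqref{eq:sigma} exist, and
\[
\sigma_{i,j}=\Sigma^{(A)}_{i,j},\qquad \sigma_{i_1\to j_1,i_2\to j_2}=\Sigma^{(D)}_{(i_1,j_1),(i_2,j_2)} .
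\]

(iii) For $(i_1,j_1)\ne(i_2,j_2)$, and for all $i,j$,
\begin{align}
\sigma_{i_1\to j_1,i_2\to j_2}&=m_{j_1}(i_2,j_2)\,\alpha\tr m(i_1,j_1)+m_{j_2}(i_1,j_1)\,\alpha\tr m(i_2,j_2)\notag\\
&\qquad+(v^2-\alpha)\tr\big(m(i_1,j_1)\bullet m(i_2,j_2)\big),\label{eq:f1}\\
\sigma^2_{i\to j}&=\big(1+2m_j(i,j)\big)\,\alpha\tr m(i,j)+(v^2-\alpha)\tr\big(m(i,j)\bullet m(i,j)\big),\label{eq:f2}\\
\sigma_{i,j}&=\delta_{i,j}v_i^2+v_i^2\sum_{k}m_i(k,j)+v_j^2\sum_{k}m_j(k,i)+\sum_{k_1,k_2}\sigma_{k_1\to i,k_2\to j}.\label{eq:f3}
\end{align}
\end{theorem}

The term $\delta_{i,j}v_i^2$ in \eqref{eq:f3} is absent from \cite{MNS}, but it is necessary. For a single queue without feedback we have $A_1=E_1$ and $\sigma_{1,1}=v_1^2$, while the other terms on the right vanish.

Apart from the strong law of large numbers and Donsker's theorem, the proof draws on two textbook facts.
\begin{itemize}
\item {\em Renewal theory} \cite[Chapter~2]{Gut}, \cite[Section~14]{Billingsley}. We have $E_k(t)/t\to\alpha_k$ and $S_k(t)/t\to\mu_k$, almost surely and in $L^p$ for every finite $p$. Also $\Var E_k(t)/t\to v_k^2$, and $\widehat E^n_k$ converges weakly to a Brownian motion with zero drift and variance rate $v_k^2$.
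\item {\em Random time change} \cite[Section~14]{Billingsley}. Let processes $Y^n_i$ converge weakly, jointly in $i$, to continuous processes $Y_i$. Let non-negative, non-decreasing processes $\theta^n_i$ converge almost surely, u.o.c., to deterministic continuous functions $\theta_i$. Then the $Y^n_i\circ\theta^n_i$ converge weakly, jointly in $i$, to the $Y_i\circ\theta_i$.
\end{itemize}

\section{The Queue Lengths}
\label{sec:queue}

Define the {\em routing noise} $\zeta:=D-P_cN$, that is,
\[
\zeta_{i,j}(t)=\Phi_{i,j}(N_i(t))-p_{i,j}N_i(t).
\]
It plays the role of the innovations in \cite{Kim}. Since $BD=P\tr N+B\zeta$, conservation of jobs from an initial state $x$ reads
\begin{equation}
\label{eq:balance}
(I-P\tr)N^x(t)=Q^x(0)+E^x(t)+B\zeta^x(t)-Q^x(t).
\end{equation}

We first record some bounds that are uniform in $x$. Clearly $E^x_k(t)\le1+E_k(t)$ and $N_k^x(t)\le1+S_k(t)$. At any time in $[0,t]$, the residual times not inherited from $x$ add up to at most
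\[
R(t):=\sum_{k\le L}\ \max_{\ell\le E_k(t)}\xi_k(\ell)+\sum_{k\le K}\ \max_{\ell\le S_k(t)}\eta_k(\ell).
\]
The strong law gives
\begin{equation}
\label{eq:small}
R(t)=o(t)\qquad\text{and}\qquad\sup_x|\zeta^x(t)|=o(t)\qquad\text{almost surely.}
\end{equation}
The event $\{E_k(t)\ge\ell\}$ is independent of $\xi_k(\ell)$. Bounding a maximum by a sum, we get $\Ex\max_{\ell\le E_k(t)}\xi_k(\ell)^{3+\varepsilon}\le C\,(1+\Ex E_k(t))$, and likewise for $\eta_k$. Hence, for $t\ge1$,
\begin{equation}
\label{eq:growth}
\Big\|\sup_{s\le t}|X^x(s)|\Big\|_{3+\varepsilon}\le|x|+K+\|E(t)\|_{3+\varepsilon}+\|R(t)\|_{3+\varepsilon}\le|x|+Ct .
\end{equation}

The next lemma is a version of \cite[Proposition~5.1]{DaiMeyn}, which we prove in full. For the device of waiting until the initial residual times have expired, compare \cite{Chen} and \cite[Section~4.4]{Bramson}.

\begin{lemma}
\label{lem:contract}
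Under the hypotheses of Theorem~\ref{thm:main}, there is a $c>1$ such that
\[
\sup_{|x|\le r}\|X^x(cr)\|_3=o(r)\qquad\text{as } r\to\infty.
\]
\end{lemma}

\begin{proof}
Take any sequences $r=r_n\to\infty$ and $x=x_n$ with $|x|\le r$, and let $b>1$. The entries of $(I-P\tr)^{-1}$ are non-negative; call the largest one $\gamma$. By \eqref{eq:balance} and \eqref{eq:small}, almost surely $N^x_k(br)\le(\gamma+b\lambda_k)r+o(r)$. Therefore
\[
T^x_k(br)\le r+\sum_{\ell\le N_k^x(br)}\eta_k(\ell)\le\Big(1+\frac{\gamma+b\lambda_k}{\mu_k}\Big)r+o(r).
\]
By (A5) we can fix $b$, independently of the sequences, so that the coefficients of $r$ on the right sum to less than $b$ over each $\mathcal C_j$. Then, almost surely for large $n$, every server idles before time $br$, and by (A6) its classes are all empty at some such moment. So all residual times of $x$ have expired by time $br$. (The inter-arrival ones expire by time $r$.) It follows that, almost surely for large $n$,
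\[
u(X^x(t))\le R(t)\quad(t\ge br),\qquad q(X^x(br))\le r+K+|E(br)|\le ar,
\]
where $a:=2+b|\alpha|$.

Thus the states $X^x(br)$ almost surely satisfy \eqref{eq:admissible} with scale $ar$. Put $c:=b+at^*$. The Markov property at time $br$, \eqref{eq:drain} and bounded convergence give $Q^x(cr)/r\to0$ in probability. Also $u(X^x(cr))\le R(cr)=o(r)$. Hence $|X^x(cr)|/r\to0$ in probability. By \eqref{eq:growth} this sequence is bounded in $L^{3+\varepsilon}$, so it tends to $0$ in $L^3$.
\end{proof}

We now sample the network at state-dependent times, as is customary in drift criteria \cite{Dai,MeynTweedie}, and bound the maximum over $[0,t]$ by a sum over the sampling intervals.

\begin{proposition}
\label{prop:queue}
Under the hypotheses of Theorem~\ref{thm:main}, $Q^*(t):=\sup_{s\le t}|Q(s)|$ satisfies
\[
\Ex\,Q^*(t)^3\le Ct,\qquad t\ge1.
\]
In particular, $Q^*(t)/\sqrt t\to0$ in $L^2$, and $Q^*(t)/t\to0$ almost surely.
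\end{proposition}

\begin{proof}
By Lemma~\ref{lem:contract} there is an integer $r_0\ge1$ such that $\|X^x(cr)\|_3\le r/2$ whenever $r\ge r_0$ and $|x|\le r$. Set
\[
\tau_0:=0,\qquad\rho_n:=r_0+\big\lfloor|X(\tau_n)|\big\rfloor,\qquad\tau_{n+1}:=\tau_n+c\rho_n .
\]
The $\tau_n$ are stopping times with countably many values, and $|X(\tau_n)|\le\rho_n$. The Markov property at $\tau_n$ gives
\[
\|\rho_{n+1}\|_3\le r_0+\tfrac12\|\rho_n\|_3 .
\]
Since $|X(0)|=\sum_{k\le L}\xi_k(0)$ is in $L^3$, we obtain $\sup_n\|\rho_n\|_3<\infty$. Now $\tau_n\ge n$, so the Markov property and \eqref{eq:growth} yield
\[
\Ex\,Q^*(t)^3\le\sum_{0\le n\le t}\Ex\sup_{\tau_n\le s\le\tau_{n+1}}|X(s)|^3\le C\sum_{0\le n\le t}\Ex\rho_n^3\le Ct .
\]
Consequently $\|Q^*(t)\|_2\le Ct^{1/3}$. Also $\Prob(Q^*(n)>\beta n)=O(n^{-2})$ for each $\beta>0$. The last claim follows from the Borel--Cantelli lemma and the monotonicity of $Q^*$.
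\end{proof}

\section{The Diffusion Parameters}
\label{sec:diff}

From now on the network starts empty. Collect the two sources of noise in
\[
W(t):=\begin{bmatrix}E(t)-\alpha t\\ \zeta(t)\end{bmatrix}.
\]
Solving \eqref{eq:balance} for $N$ gives
\begin{equation}
\label{eq:N}
N(t)-\lambda t=GW(t)-(I-P\tr)^{-1}Q(t).
\end{equation}
Substituting this in $A=N+Q$ and $D=P_cN+\zeta$, we get
\begin{equation}
\label{eq:AD}
A(t)-\lambda t=GW(t)-BMQ(t),\qquad D(t)-P_c\lambda t=HW(t)-MQ(t).
\end{equation}
These are the unscaled forms of the representations in \cite[Section~3]{MNS}.

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
Both $W(t)$ and $Q(t)$ are almost surely $o(t)$, by the strong law and Proposition~\ref{prop:queue}. So \eqref{eq:N} and \eqref{eq:AD} show that $N$, $A$ and $D$ have fluid limits $\lambda t$, $\lambda t$ and $P_c\lambda t$.

By Donsker's theorem, the process
\[
\Psi_i^n(t):=n^{-1/2}\big(\Phi_{i,j}(\lfloor nt\rfloor)-p_{i,j}\lfloor nt\rfloor\big)_{j=1}^K
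\]
converges weakly to a Brownian motion with covariance matrix $\Gamma_i$. The processes $\widehat E^n_1,\dots,\widehat E^n_K,\Psi^n_1,\dots,\Psi^n_K$ are independent, so they converge jointly, to independent limits. The $i$th block of $\zeta(nt)/\sqrt n$ equals $\Psi_i^n(N_i(nt)/n)$, and $N_i(nt)/n\to\lambda_it$ u.o.c. By random time change, $W(n\,\cdot)/\sqrt n$ converges weakly to a Brownian motion with zero drift and covariance matrix $\Sigma^{(P)}$. By Proposition~\ref{prop:queue}, $Q(n\,\cdot)/\sqrt n\to0$ u.o.c.\ in probability. Now apply \eqref{eq:AD}.
\end{proof}

\section{Asymptotic Variance}
\label{sec:var}

Because of feedback, $N(t)$ depends on the routing decisions. Even so, the covariance matrix of $W(t)$ is what it would be under independence. This is a form of Wald's second identity. Covariance relations of this type are postulated for the innovations in \cite{Kim}, and routing martingales are a familiar tool in network theory; see \cite{Miyazawa} for a recent example.

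\begin{lemma}
\label{lem:cov}
For every $t\ge0$ we have $\Ex\zeta(t)=0$ and
\[
\Cov W(t)=\diag\big(\Cov E(t),\ \Ex N_1(t)\,\Gamma_1,\ \dots,\ \Ex N_K(t)\,\Gamma_K\big).
\]
\end{lemma}

\begin{proof}
Number the service completions in the whole network in the order in which they occur, handling simultaneous ones in a fixed order. Let the $n$th have time $s_n$, class $k_n$ and destination $d_n$, with $s_n=\infty$ if it never occurs. Let $\mathcal F_0$ be generated by all of $\xi$ and $\eta$, together with any randomization used by the policy. Let $\mathcal F_n$ be generated by $\mathcal F_0$ and $d_1,\dots,d_n$.

Then $s_n$ and $k_n$ are $\mathcal F_{n-1}$-measurable. The $n$th completion uses a routing decision of class $k_n$ that has not yet been looked at. So on $\{s_n<\infty\}$, (A3) gives $\Prob(d_n=j\mid\mathcal F_{n-1})=p_{k_n,j}$. Hence $\zeta(t)=\sum_n\Delta_n$ is a sum of martingale differences, where
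\[
(\Delta_n)_{i,j}:=\ind\{s_n\le t,\,k_n=i\}\,\big(\ind\{d_n=j\}-p_{i,j}\big).
\]
The matrix $\Ex[\Delta_n\Delta_n\tr]$ is block diagonal with $i$th block $\Prob(s_n\le t,\,k_n=i)\,\Gamma_i$. Summed over $n$, these probabilities give $\Ex N_i(t)\le\Ex S_i(t)<\infty$. The $\Delta_n$ are orthogonal, so the series converges in $L^2$, with mean zero and the stated covariance. Finally, $E(t)$ is $\mathcal F_0$-measurable and is therefore uncorrelated with every $\Delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (ii)]
Both $\Ex W(t)$ and $\Ex Q(t)$ are $o(t)$, so \eqref{eq:N} gives $\Ex N(t)/t\to\lambda$. Also $\Cov E(t)/t\to\diag(v^2)$. By Lemma~\ref{lem:cov}, $\Cov W(t)/t\to\Sigma^{(P)}$. By Proposition~\ref{prop:queue}, $\Cov Q(t)=o(t)$. The covariances between $W(t)$ and $Q(t)$ are then $o(t)$ by the Cauchy--Schwarz inequality. Thus \eqref{eq:AD} gives $\Cov A(t)/t\to G\Sigma^{(P)}G\tr$ and $\Cov D(t)/t\to H\Sigma^{(P)}H\tr$.
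\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (iii)]
Let $\Lambda:=\diag(P_c\lambda)=\diag(M\alpha)$. Its diagonal entries are $\lambda_ip_{i,j}=\alpha\tr m(i,j)$. Directly from the definitions,
\begin{gather*}
\diag(\lambda_1\Gamma_1,\dots,\lambda_K\Gamma_K)=\Lambda-P_c\diag(\lambda)P_c\tr,\\
(I+MB)P_c=P_c+MP\tr=M,\qquad B\Lambda B\tr=\diag(P\tr\lambda)=\diag(\lambda-\alpha).
\end{gather*}
Therefore
\begin{align*}
\Sigma^{(D)}&=M\diag(v^2)M\tr+(I+MB)\Lambda(I+MB)\tr-M\diag(\lambda)M\tr\\
&=\Lambda+MB\Lambda+(MB\Lambda)\tr+M\diag(v^2-\alpha)M\tr .
\end{align*}
Since $(MB)_{(i_1,j_1),(i_2,j_2)}=m_{j_2}(i_1,j_1)$, the off-diagonal entries are \eqref{eq:f1} and the diagonal entries are \eqref{eq:f2}.

Next, $G=\begin{bmatrix}I&0\end{bmatrix}+BH$ and $H\Sigma^{(P)}\begin{bmatrix}I&0\end{bmatrix}\tr=M\diag(v^2)$. So
\[
\Sigma^{(A)}=\diag(v^2)+\diag(v^2)(BM)\tr+BM\diag(v^2)+B\Sigma^{(D)}B\tr .
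\]
Since $(BM)_{j,i}=\sum_km_i(k,j)$, this is \eqref{eq:f3}.
\end{proof}

\section{Numerical Example}
\label{sec:example}

We check \eqref{eq:f3} on class $1$ of the six-class network in \cite[Section~6]{MNS}. Only classes $1,2,3$ can lead to class $1$, and the non-zero routing probabilities among them are $p_{1,3}=p_{2,1}=p_{3,1}=1/2$. On these classes $\alpha=(1,4,0)\tr$ and $v^2=(2,2,0)\tr$. We find $m(2,1)=(0,\frac12,0)\tr$ and $m(3,1)=(\frac13,\frac16,\frac23)\tr$. Then \eqref{eq:f1} and \eqref{eq:f2} give
\[
\sigma^2_{2\to1}=\tfrac32,\qquad\sigma^2_{3\to1}=\tfrac{31}{18},\qquad\sigma_{2\to1,3\to1}=\tfrac12,
\]
and \eqref{eq:f3} gives
\[
\sigma_{1,1}=2+\tfrac23+\tfrac23+\big(\tfrac32+\tfrac{31}{18}+1\big)=\tfrac{68}{9}.
\]
This agrees with the entry $\Sigma^{(A)}_{1,1}$ reported in \cite{MNS}. Without the term $\delta_{i,j}v_i^2$ the result would be $50/9$.

\section{Conclusion}
\label{sec:conc}

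Fluid stability enters the theorem through a single estimate, Proposition~\ref{prop:queue}. That estimate controls the whole path of $Q$, as the functional limit requires. It also does not rely on convergence of queue length moments as $t\to\infty$, which can fail under (A1)--(A6), for instance in a deterministic single queue. Lattice and bounded inter-arrival times therefore need no special treatment.

The exponent $3$ was chosen to match (A2). Section~\ref{sec:queue} works in the same way with any exponent $p>2$, provided that moments of order $p+\varepsilon$ are finite. It then gives $\|Q^*(t)\|_p=O(t^{1/p})$ and the summable tail bound $O(n^{1-p})$. So Theorem~\ref{thm:main} remains true with $2+\varepsilon$ in place of $3+\varepsilon$ in (A2).

\end{document}
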